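\documentclass[11pt]{article}
\usepackage[a4paper, margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\vt}{\vartheta}
\newcommand{\vtn}{\hat{\vartheta}_n}
\newcommand{\vtu}{\tilde{\vartheta}_n}
\newcommand{\tg}{\tilde{g}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{I_{\{#1\}}}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Which asymptotic properties of the MLE survive random censoring?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
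Suppose that the maximum likelihood estimator (MLE) of a distributional regression model behaves well when the responses are fully observed. We ask which censoring mechanisms guarantee that it still does so under random right censoring, whatever the model. We obtain one sharp condition for consistency and one for asymptotic normality. Strong consistency is inherited if and only if the conditional probability of being uncensored is bounded away from zero; otherwise, censoring has to be paid for by faster convergence of the uncensored MLE, at a rate that we determine. Asymptotic normality under the standard Lipschitz condition is governed by the frequency of very late censoring. In the Koziol--Green model with a continuous covariate and $q$ parameters, it is inherited if and only if the censoring rate is \emph{at least} $q/(2q+2)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

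Let $Y\ge 0$ be a lifetime, $X\in\R^p$ a covariate with distribution $H$, and $C\in[0,\infty]$ a censoring time with conditional distribution function $G(\cdot\mid x)$, independent of $Y$ given $X$. A complete observation is $V=(X,Y)$. A censored one is $W=(X,Z,\delta)$, where $Z=\min(Y,C)$ and $\delta=\ind{Y\le C}$. By a \emph{family} we mean conditional densities $f(y\mid\vt,x)>0$ with respect to a $\sigma$-finite measure $\nu$, continuous in $\vt\in\Theta\subseteq\R^q$, such that the true density corresponds to an interior point $\vt_0$ of $\Theta$. We write $F$ for their distribution functions, $\bar F=1-F$ and $\bar G=1-G$. The log likelihood ratios of one complete and one censored observation are
\begin{equation*}
\tg_\vt(V)=\log\frac{f(Y\mid\vt,X)}{f(Y\mid\vt_0,X)},\qquad
g_\vt(W)=\delta\,\tg_\vt(X,Z)+(1-\delta)\log\frac{\bar F(Z\mid\vt,X)}{\bar F(Z\mid\vt_0,X)}.
\end{equation*}
For an i.i.d.\ sample, the uncensored MLE $\vtu$ maximizes $\tilde\ell_n(\vt)=\sum_{i\le n}\tg_\vt(V_i)$, and the censored MLE $\vtn$ maximizes $\ell_n(\vt)=\sum_{i\le n}g_\vt(W_i)$.

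\citet{KD} prove strong consistency and asymptotic normality of $\vtn$ under conditions on $\ell_n$, and they stress how closely these resemble the conditions for complete data. Their information matrix is a sum of two terms, which involve the random variables
\begin{equation*}
\pi=\bar G(Y-\mid X)=\P(\delta=1\mid X,Y),\qquad \rho=\bar F(C\mid\vt_0,X)=\P(\delta=0\mid X,C).
\end{equation*}
Their Corollary~8 transfers one hypothesis, positive definiteness of the information, from the uncensored to the censored model whenever $\pi>0$ with probability one (wp1). This suggests asking whether the \emph{conclusions} transfer as well. For which laws of $(X,Y,C)$ does good behavior of $\vtu$ imply good behavior of $\vtn$ in every family?

We show that $\pi>0$ is not enough, and that the answer lies in the lower tails of $\pi$ and $\rho$. The tail of $\pi$ decides consistency (Theorem~\ref{thm:consis}), and the tail of $\rho$ decides asymptotic normality (Theorems~\ref{thm:norm} and~\ref{thm:sharp}). The two conditions pull in opposite directions. Suppose that the hazards of $C$ and $Y$ are proportional, with censoring rate $\chi\in(0,1)$. Then strong consistency of $\vtn$ is guaranteed by a finite $r$-th moment of the last time at which $\vtu$ is far from $\vt_0$ if and only if $\chi\le r/(r+1)$. Asymptotic normality is guaranteed by the usual Lipschitz condition on the uncensored model if and only if $\chi\ge q/(2q+2)$.

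Three lines of earlier work are relevant. The first gives sufficient conditions within one experiment. For consistency these go back to \citet{Wald}, \citet{KW} and \citet{Perlman}; see \citet{RS} for a recent version used in regression. Censored data are treated by \citet{Borgan}, \citet{Hjort}, \citet{Stute} and \citet{KD}. The second line concerns loss of information. \citet{LY} show that differentiability in quadratic mean and local asymptotic normality are preserved, and this is the closest result to ours. It describes the likelihood at finitely many local parameter values at a time, so it does not locate the maximum. The third line constructs inconsistent MLEs. We borrow the device of narrow spikes from \citet{Ferguson}; inconsistency of a nonparametric MLE under interval censoring is shown by \citet{MW}. To our knowledge, the censoring mechanisms that preserve the properties of the MLE have not been characterized before.

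Sections~\ref{sec:consis} and~\ref{sec:norm} treat consistency and asymptotic normality. Section~\ref{sec:ex} evaluates the conditions in two examples. All longer proofs are in the appendix.

\section{Consistency}
\label{sec:consis}

We grade strong consistency on the scale of $r$-quick convergence \citep{Lai}.

\begin{definition}[Order of consistency]
For $\eps>0$, let $N_\eps$ be the supremum of all $n$ with $\sup_{|\vt-\vt_0|\ge\eps}\ell_n(\vt)=\sup_{\vt\in\Theta}\ell_n(\vt)$, and zero if there is none. The MLE $\vtn$ is \emph{consistent of order} $r>0$ if $\E N_\eps^r<\infty$ for all $\eps>0$. It is consistent of order $0$, or \emph{strongly consistent}, if $N_\eps<\infty$ wp1 for all $\eps>0$. For $\vtu$, replace $\ell_n$ by $\tilde\ell_n$.
\end{definition}

For compact $\Theta$, $N_\eps$ is the last sample size at which some maximizer misses $\vt_0$ by $\eps$ or more. We call a family \emph{regular} if it satisfies the following conditions.
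\begin{itemize}
\item[(A1)] $\Theta$ is a dense topological subspace of a compact metric space $\bar\Theta$. For each $\vt^*\in\bar\Theta$, the limit $f(y\mid\vt^*,x)=\lim_{\vt\to\vt^*}f(y\mid\vt,x)$ exists for $(H\times\nu)$-a.e.\ $(x,y)$.
\item[(A2)] $\P\big(\pi>0,\ f(Y\mid\vt^*,X)\ne f(Y\mid\vt_0,X)\big)>0$ for all $\vt^*\in\bar\Theta\setminus\{\vt_0\}$.
\item[(A3)] For some $\eps_0>0$, all moments of $\sup_{|\vt-\vt_0|<\eps_0}\tg_\vt(V)$ are finite.
\end{itemize}
Condition (A1) is automatic for compact $\Theta$. If $\pi>0$ wp1, (A2) is identifiability of the uncensored model. Condition (A3) only concerns a neighborhood of the true parameter, and for consistency of order $r$ only the moment $1+r$ is used. Nothing is assumed about integrability elsewhere in $\Theta$.

To compare the two experiments, we use a variant of the blocks of \citet{KW} and \citet{Perlman} in which the block length is random. Let $W_0,W_1,\dots$ be i.i.d., write $g^-=\max(-g,0)$, and put
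\begin{equation}
\label{eq:sigma}
\sigma=\inf\Big\{n\ge1:\ g_\vt(W_0)\le\sum_{i=1}^n\big(1+g_\vt^-(W_i)\big)\ \text{ for all }\vt\in\Theta\Big\}.
\end{equation}
When the inequality holds for all $\vt$, we say that $W_1,\dots,W_n$ \emph{compensate} $W_0$. Define $\tilde\sigma$ in the same way from $\tg_\vt$ and $V_0,V_1,\dots$. The following lemma is auxiliary.

\begin{lemma}
\label{lem:comp}
Let $r\ge0$.
\begin{enumerate}[(i)]
\item If (A3) holds and $\vtu$ is consistent of order $r$, then $\E\tilde\sigma^{1+r}<\infty$.
\item If (A1) and (A2) hold and $\E\sigma^{1+r}<\infty$, then $\vtn$ is consistent of order $r$. The case $C=\infty$ gives the same statement for $\tilde\sigma$ and $\vtu$.
\end{enumerate}
\end{lemma}

For $\gamma\ge0$, consider the following condition on the censoring mechanism:
\begin{equation}
\text{there is }\kappa>0\text{ such that }\ \P(\pi<\kappa u^\gamma)\le u\ \text{ for all }u\in(0,1].
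\tag{$\mathrm P_\gamma$}\label{eq:P}
\end{equation}
For $\gamma=0$ it says that $\pi$ is bounded away from zero. For $\gamma>0$ it says that $\P(\pi<c)=O(c^{1/\gamma})$ as $c\to0$. Our first main result identifies this condition as the exact price of censoring.

\begin{theorem}
\label{thm:consis}
Fix the law of $(X,Y,C)$. Let $0\le s\le r$ and $\gamma=(r-s)/(1+s)$.
\begin{enumerate}[(i)]
\item Suppose that \eqref{eq:P} holds. In every regular family in which $\vtu$ is consistent of order $r$, $\vtn$ is consistent of order $s$.
\item Suppose that $\nu$ has no atoms, $\pi>0$ wp1 and \eqref{eq:P} fails. Then there is a regular family with $\Theta=[-1,1]$ and $\vt_0=0$ in which $\vtu$ is consistent of order $r$, but $\vtn$ is not consistent of order $s$. If $s=0$, then $\hat\vt_{n_k}\to1$ wp1 along a deterministic sequence $n_k\to\infty$. All of this remains true if any other $\vt'\in(-1,1)$ generates the data.
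\end{enumerate}
\end{theorem}

The case $r=s=0$ reads as follows.

\begin{corollary}
Let $\nu$ have no atoms and $\pi>0$ wp1. Strong consistency passes from $\vtu$ to $\vtn$ in every regular family if and only if $\bar G(Y-\mid X)$ is bounded away from zero wp1. If it is not, $\vtn$ can fail to converge to $\vt_0$ even in probability.
\end{corollary}

In the family of Theorem~\ref{thm:consis}(ii), an early event lets wrong parameters gain a large amount of likelihood. Only a rare late event takes the gain away again, and censoring tends to hide that event. This cannot happen if a fixed number of complete observations controls the likelihood, as in the classical condition of \citet{KW} and \citet{Perlman}.

\begin{corollary}
\label{cor:KW}
Let (A1) and (A2) hold, and let $\E[(\sup_{\vt\in\Theta}\tilde\ell_m(\vt))^{1+s}]<\infty$ for some $m\ge1$ and $s\ge0$. Then $\vtn$ is consistent of order $s$, with no further condition on $G$.
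\end{corollary}

\section{Asymptotic normality}
\label{sec:norm}

We now take consistency as given and turn to the limit law. Write $L_\vt=\exp(\tg_\vt(V))$ and consider two conditions on the uncensored model.
\begin{itemize}
\item[(N1)] $\E\big[(L_\vt^{1/2}-1-\tfrac12(\vt-\vt_0)^T\tilde S)^2\big]=o(|\vt-\vt_0|^2)$ for some square integrable $\tilde S=\tilde S(V)$.
\item[(N2)] $|\tg_{\vt}(V)-\tg_{\vt'}(V)|\le M|\vt-\vt'|$ on a neighborhood of $\vt_0$, where $M=M(V)$ and $\E M^2<\infty$.
\end{itemize}
These are the standard hypotheses for complete data: if they hold and $\E[\tilde S\tilde S^T]$ is nonsingular, a consistent $\vtu$ is asymptotically normal \citep[Theorem~5.39]{vdV}. Condition (N1) implies $\E\tilde S=0$ \citep[Theorem~7.2]{vdV}. The score and information of the censored model are $S=\E[\tilde S\mid W]$ and $\Sigma=\E[SS^T]$.

Condition (N1) is preserved by censoring \citep{LY}, but (N2) need not be. The obstacle is the excess mass
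\begin{equation*}
m_\vt(X)=\E[(L_\vt-2)^+\mid X].
\end{equation*}
It sits where a complete sample is unlikely to have any point, but an observation that is censored before it receives credit for all of it. The next lemma shows how small the excess mass must be, and it is where the dimension enters. Here $\osc_A$ denotes the supremum minus the infimum over $\vt\in A$, the sign $\lesssim$ denotes inequality up to a constant factor, and
\begin{equation*}
\alpha=\frac{2q+2}{q+2}\in(1,2),\qquad L^*_\vt=\max\{\tfrac12,\min(L_\vt,2)\}.
\end{equation*}

\begin{lemma}
\label{lem:mass}
Let (N1) and (N2) hold. Then
\begin{enumerate}[(i)]
\item $\E m_\vt(X)\le\E|L_\vt-L_\vt^*|=o(|\vt-\vt_0|^2)$, and
\item $\E\big[(\osc_A m_\vt(X))^\alpha\big]\lesssim\big(\int_A\E m_\vt(X)\,d\vt\big)^{2/(q+2)}$ for all closed balls $A$ in the neighborhood from (N2).
\end{enumerate}
\end{lemma}

The matching condition on the censoring mechanism is:
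\begin{equation}
\text{there is }K<\infty\text{ such that }\ \P(0<\rho\le u\mid X)\le Ku^{q/(q+2)}\ \text{ wp1 for all }u>0.
\tag{$\mathrm Q_q$}\label{eq:Q}
\end{equation}

\begin{theorem}
\label{thm:norm}
Let (N1) and (N2) hold, let $\Sigma$ be nonsingular, and let $\vtn\to\vt_0$ in probability. Suppose that at least one of the following holds:
\begin{enumerate}[(a)]
\item condition \eqref{eq:Q};
\item $X$ takes finitely many values;
\item near $\vt_0$, $\tg_\vt(V)$ has continuous second derivatives in $\vt$ with an integrable envelope.
\end{enumerate}
Then $\sqrt n(\vtn-\vt_0)=n^{-1/2}\sum_{i=1}^n\Sigma^{-1}S_i+o_\P(1)\Rightarrow\mathcal N_q(0,\Sigma^{-1})$.
\end{theorem}

Case (c) corresponds to Theorem~5 of \citet{KD}, but here all smoothness assumptions concern the uncensored density. Case (a) cannot be improved.

\begin{theorem}
\label{thm:sharp}
Fix a law of $(X,Y,C)$ such that $\nu$ and $H$ have no atoms, $\P(\delta=1)>0$ and $\rho$ is independent of $X$. If \eqref{eq:Q} fails, there is a family with compact $\Theta\subset\R^q$ such that (N1) and (N2) hold, $\Sigma$ is nonsingular, both MLEs are strongly consistent and $\vtu$ is asymptotically normal, but
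\begin{equation*}
\sqrt{n_k}\,|\hat\vt_{n_k}-\vt_0|\to\infty\quad\text{in probability}
\end{equation*}
along a deterministic sequence $n_k\to\infty$.
\end{theorem}

When $\rho$ depends on $X$, we only claim that \eqref{eq:Q} is sufficient.

\section{Examples}
\label{sec:ex}

In the model of \citet{KG}, $\nu$ has no atoms and $\bar G(y\mid x)=\bar F(y\mid\vt_0,x)^\lambda$ for some $\lambda>0$. Given $X$, both $\pi^{1/\lambda}$ and $\rho^\lambda$ are then uniform on $(0,1)$, and the censoring rate is $\chi=\P(\delta=0)=\lambda/(1+\lambda)$. So \eqref{eq:P} holds if and only if $\gamma\ge\lambda$, and \eqref{eq:Q} holds if and only if $\lambda\ge q/(q+2)$. The three theorems give the following.

\begin{corollary}
Consider Koziol--Green censoring with rate $\chi\in(0,1)$.
\begin{enumerate}[(i)]
\item Let $0\le s\le r$. Consistency of order $r$ of $\vtu$ implies consistency of order $s$ of $\vtn$ in every regular family if and only if
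\[1+s\le(1-\chi)(1+r).\]
\item Let $H$ have no atoms. A consistent $\vtn$ is asymptotically normal at rate $\sqrt n$ in every $q$-parameter family with (N1), (N2) and nonsingular $\Sigma$ if and only if
\[\chi\ge\frac{q}{2q+2}.\]
\end{enumerate}
\end{corollary}

Thus, for one parameter, censoring a quarter of the sample always preserves asymptotic normality, while censoring one percent need not. Under light censoring, some individuals are followed far into the tail of $F$ before they are lost, and one such individual can determine the MLE.

As a second example, take the censoring mechanism in the simulation study of \citet{KD}. There $-\log\pi$ is a constant multiple of $Y'e^{-X_1}$, where $Y'$ is Weibull and $X_1$ is an independent standard normal variable. Hence $\pi>0$ wp1. But \eqref{eq:P} would give $-\log\pi$ an exponential tail, so it fails for every $\gamma$. Under this mechanism, no finite order of consistency of $\vtu$ guarantees consistency of $\vtn$, and a structural assumption such as the one in Corollary~\ref{cor:KW} is needed.

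\appendix
\section*{Appendix}
\section{Proofs of main theorems}

We first collect some facts. By positivity of the densities and Scheff\'e's lemma, $g_\vt(W)$ is wp1 finite and continuous in $\vt$, so all suprema are measurable. For a function $\phi(V)$, we use the version of $\E[\phi\mid W]$ that equals $\phi(X,Z)$ if $\delta=1$ and $\rho^{-1}\int_{(Z,\infty)}\phi(X,y)f(y\mid\vt_0,X)\nu(dy)$ if $\delta=0$. Let $\omega=1/\rho$ if $\delta=0$ and $\omega=0$ otherwise. Then
\begin{equation}
\label{eq:cond}
e^{g_\vt(W)}=\E[L_\vt\mid W],\qquad \E[\omega\mid X]\le1,\qquad (1-\delta)\E[\phi\mid W]\le\omega\,\E[\phi\mid X]\quad\text{for }\phi\ge0.
\end{equation}
In the counterexamples, $\nu$ has no atoms. There we write $t=F(y\mid\vt_0,x)$ and $T=F(Y\mid\vt_0,X)$. The variable $T$ is uniform on $(0,1)$ and independent of $(X,C)$, and $\delta=\ind{T\le1-\rho}$ wp1. A family is specified by its ratios $L_\vt(x,y)$. Finally, $\Lambda(z)=(1-|z|)^+$ is the tent function.

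\begin{proof}[Proof of Theorem~\ref{thm:consis}(i)]
By Lemma~\ref{lem:comp}, we know that $\E\tilde\sigma^{1+r}<\infty$ and have to show that $\E\sigma^{1+s}<\infty$.

If $\delta_0=0$, then $g_\vt(W_0)\le-\log\rho_0$ for all $\vt$, so $\sigma\le1-\log\rho_0$. Hence
\[\E[(1-\delta_0)\sigma^{1+s}]\le\E[\rho(1-\log\rho)^{1+s}]<\infty.\]

For $\delta_0=1$, we find an uncensored sample inside the censored one. Realize $C_i$ as the $(1-U_i)$-quantile of $G(\cdot\mid X_i)$, where the $U_i$ are i.i.d.\ uniform and independent of the $V_i$. Then $U_i<\pi_i$ implies $\delta_i=1$. We may assume $\kappa\le1$. Condition on $(V_0,U_0)$ and put
\[m=\lceil2\E[\tilde\sigma\mid V_0]\rceil,\qquad c=\kappa(4m)^{-\gamma}.\]
Mark the indices $i\ge1$ with $U_i<c$. The marked $V_i$ are i.i.d.\ copies of $V$, independent of the positions of the marks. Divide them into consecutive groups of size $m$. Call a group \emph{good} if it compensates $V_0$ in the uncensored model and all its members satisfy $\pi_i\ge c$. The first requirement fails with probability at most $1/2$ by Markov's inequality. The second fails with probability at most $m/(4m)$ by \eqref{eq:P}. So the number $\Gamma$ of the first good group is geometric with success probability at least $1/4$.

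Every member of a good group has $U_i<c\le\pi_i$ and is therefore uncensored. Thus, if $\delta_0=1$, $\sigma$ is at most the position of the $(m\Gamma)$-th mark. This position is a sum of $m\Gamma$ geometric variables with mean $1/c$, which are independent of $\Gamma$. Minkowski's inequality gives
\[\E[\delta_0\sigma^{1+s}\mid V_0,U_0]\lesssim(m/c)^{1+s}\lesssim m^{(1+\gamma)(1+s)}=m^{1+r}.\]
Since $m\le3\E[\tilde\sigma\mid V_0]$, Jensen's inequality shows that $\E m^{1+r}<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:consis}(ii)]
\emph{The family.} Let $k\ge3$. Since \eqref{eq:P} fails with $\kappa=4^{-k}$, there is $c_k>0$ such that
\[w_k=\P(\pi<c_k)>0\quad\text{and}\quad c_k\le4^{-k}w_k^\gamma.\]
Put $b_k=2^{-k}w_k^{1+r}$, $n_k=\lceil3^kw_k^{-1-\gamma}\rceil$ and
\[J_k=\{(x,y):\ 0<\bar G(y-\mid x)<c_k,\ \ 3/4<t<1-w_k/8\}.\]
For fixed $x$, the sets $\{\bar G(y-\mid x)<c_k\}$ and $\{t>3/4\}$ are upper half-lines in $y$, so one contains the other. Hence $\P(\pi<c_k,T>3/4)\ge w_k/4$, and
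\begin{equation}
\label{eq:J}
\P(V\in J_k)\ge w_k/8,\qquad \P(\delta=1,V\in J_k)\le c_kw_k\le4^{-k}w_k^{1+\gamma}.
\end{equation}
Let $A_2=0$ and $A_k=1+n_k\big(A_{k-1}+\log(128/w_k)\big)$. On $\Theta_k=[1-2^{-k},1-2^{-k-1}]$, choose continuous functions $a:\Theta_k\to[0,A_k]$ and $\mu:\Theta_k\to[b_k,2b_k]$. We require that $a$ vanishes at both endpoints and equals $A_k$ on the middle third, and that $\mu$ maps the middle third onto $[b_k,2b_k]$. Define
\[h_\vt=a(\vt)\Big[\Lambda\Big(\frac{t-\mu(\vt)}{b_ke^{-A_k}}\Big)-I_{J_k}\Big]\quad\text{for }\vt\in\Theta_k,\]
and $h_\vt=0$ for all other $\vt\in[-1,1]$. The family is
\[L_\vt=\frac{1+\vt(t-1/2)}{z_\vt(x)}\,e^{h_\vt},\]
where $z_\vt(x)$ is the normalizing constant. For $\vt\in\Theta_k$, the tent is supported in $0<t<3b_k\le3/8$, and $3/8\le z_\vt(x)\le1+3b_k$. Consequently
\begin{equation}
\label{eq:four}
|\log L_\vt-h_\vt|\le\log4\quad\text{for all }\vt.
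\end{equation}

Continuity at $\vt<1$ follows by dominated convergence. Each $(x,y)$ lies in only finitely many of the sets $J_k$ and $\{0<t<3b_k\}$, and $|z_\vt(x)-1|\le3b_k+\frac32\P(V\in J_k\mid X=x)\to0$ for $\vt\in\Theta_k$. This gives continuity at $\vt=1$, and (A1) holds. On $1/2<t<3/4$, the ratio $L_\vt$ is proportional to $1+\vt(t-1/2)$, which determines $\vt$. This gives (A2). Near any $\vt'<1$, $|\log L_\vt|$ is uniformly bounded, which gives (A3).

From now on, let $\vt'\in(-1,1)$ generate the data. As $|\log L_{\vt'}|$ is bounded, probabilities of events that concern one observation change by at most a constant factor. By \eqref{eq:four}, the uncensored log likelihood ratios relative to $\vt'$ differ from $h_\vt$ by at most a constant $B$.

\emph{The uncensored MLE.} Let $\tau_k$ be the first $i\ge1$ with $V_i\in J_k$. For $\vt\in\Theta_k$, the log likelihood ratio at $V_0$ is at most $B+a(\vt)\ind{T_0<3b_k}$, and its negative part at $V_{\tau_k}$ is at least $a(\vt)-B$. For the remaining $\vt$, it is at most $B$. Hence $\tilde\sigma\le\lceil2B\rceil+\sup_k\tau_k\ind{T_0<3b_k}$. By \eqref{eq:J},
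\[\E\tilde\sigma^{1+r}\lesssim1+\sum_kb_kw_k^{-1-r}<\infty.\]
So $\vtu$ is consistent of order $r$ by Lemma~\ref{lem:comp}(ii).

\emph{The censored MLE.} Let $\Omega_k$ be the event that, among the first $n_k$ observations, some uncensored one has $T_j\in[b_k,2b_k]$ and no uncensored one lies in $J_k$. We compute $\ell_n$ relative to the parameter $0$, which does not affect its maximizers. On $\Omega_k$, choose $\vt\in\Theta_k$ with $a(\vt)=A_k$ and $\mu(\vt)=T_j$. By \eqref{eq:four}, observation $j$ contributes at least $A_k-\log4$, and every other uncensored observation at least $-\log4$. Since $L_\vt\ge1/4$ on $t\ge1-w_k/8$, every censored observation contributes at least $\log(w_k/32)$ by \eqref{eq:cond}. Therefore
\[\ell_{n_k}(\vt)\ge A_k-n_k\log(32/w_k)>n_k(A_{k-1}+\log4).\]
By \eqref{eq:four} and \eqref{eq:cond}, the right-hand side bounds $\ell_{n_k}$ on $[-1,1-2^{-k}]$. So on $\Omega_k$ every maximizer exceeds $1-2^{-k}$.

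It remains to bound $\P(\Omega_k)$. Let $p_k=\P(\delta=1,T\in[b_k,2b_k])$ and $p_k'=\P(\delta=1,V\in J_k)$. The two events are disjoint, so
\[\P(\Omega_k)=(1-p_k')^{n_k}-(1-p_k'-p_k)^{n_k}\ge(1-n_kp_k')(1-e^{-n_kp_k}).\]
By \eqref{eq:J}, $n_kp_k'\lesssim(3/4)^k$. Also $p_k\gtrsim b_k\P(\rho<1-2b_k)\gtrsim b_k$ for large $k$, because $\P(\rho<1)>0$. Since $r-\gamma=s(1+\gamma)$, this yields
\[n_kp_k\gtrsim(3/2)^kw_k^{s(1+\gamma)}\ge(3/2)^kn_k^{-s}.\]
If $s=0$, then $\sum_k\P(\Omega_k^c)<\infty$, and $\hat\vt_{n_k}\to1$ wp1. If $s>0$ and $\eps<1-\vt'$, then for large $k$
\[\E N_\eps^s\ge n_k^s\,\P(\Omega_k)\gtrsim\min\{n_k^s,(3/2)^k\}\to\infty.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
Take $\vt_0=0$, and choose $\eps_n\to0$ with $\P(|\vtn|\le\eps_n)\to1$. Call a random function $D_n(\vt)$ \emph{negligible} if $\sup_{|\vt|\le\eps_n}|D_n(\vt)|/(1+n|\vt|^2)\to0$ in probability. Let $B_\eps=\{|\vt|\le\eps\}$, and let $\|\cdot\|_2$ be the $L^2(\P)$-norm.

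\emph{Step 1: a maximal inequality.} Let $\psi_\vt(W)$ be continuous in $\vt$. Suppose that for some $\beta>0$, all small $\eps$, all $\eta\in(0,1]$ and all balls $A\subseteq B_{2\eps}$ of radius $\eta\eps$,
\begin{equation}
\label{eq:osc}
\|\osc_A\psi_\vt\|_2\lesssim\eps\eta^\beta,\qquad\big\|\sup\nolimits_{B_\eps}|\psi_\vt|\big\|_2=o(\eps).
\end{equation}
We claim that $D_n(\vt)=\sum_{i\le n}(\psi_\vt(W_i)-\E\psi_\vt)$ is negligible. Theorem~2.14.2 of \citet{vdVW} bounds the expected supremum of the empirical process over a class with envelope $\Psi$ and $L^2$ bracketing numbers $N_{[\,]}$ by a universal multiple of $\int_0^{\|\Psi\|_2}(1+\log N_{[\,]}(v))^{1/2}dv$. Cover $B_\eps$ by at most $(3/\eta)^q$ balls $A$ as above and use the brackets $[\inf_A\psi_\vt,\sup_A\psi_\vt]$. This gives $\log N_{[\,]}(v\eps)\lesssim1+\log(1/v)$ for $v\le1$. Hence $\E\sup_{B_\eps}|D_n|\le\sqrt n\,o(\eps)$, where $o(\eps)$ does not depend on $n$. Split $B_{\eps_n}$ into the set $\sqrt n|\vt|\le1$ and the shells $2^{j-1}<\sqrt n|\vt|\le2^j$. The expected weighted supremum is then at most $o(1)\sum_{j\ge0}2^j/4^{j-1}$, which proves the claim.

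\emph{Step 2: the main term.} Define
\[\bar g_\vt=\log\E[L_\vt^*\mid W]+\delta(\tg_\vt-\log2)^+,\qquad\xi_\vt=\log\big(1+2\omega m_\vt(X)\big).\]
Since $L_\vt\le L_\vt^*+(L_\vt-2)^+$ and $L_\vt^*\ge1/2$, \eqref{eq:cond} gives
\begin{equation}
\label{eq:upper}
g_\vt\le\bar g_\vt+\xi_\vt.
\end{equation}
By (N2), $L_\vt^*$ is Lipschitz in $\vt$ with constant $2M$. By (N1), $L_\vt^*-1-\vt^T\tilde S=o_\P(|\vt|)$, and by domination this also holds in $L^2$. So $z=\E[L_\vt^*\mid W]-1\in[-1/2,1]$ satisfies $\|z-\vt^TS\|_2=o(|\vt|)$ and $|z|\le2|\vt|\E[M\mid W]$. By Lemma~\ref{lem:mass}(i), $\E z=o(|\vt|^2)$. The second summand of $\bar g_\vt$ lies between $0$ and $(L_\vt-2)^+$, so its mean is $o(|\vt|^2)$ as well. Expanding $\log(1+z)$, we obtain
\[\E\bar g_\vt=-\tfrac12\vt^T\Sigma\vt+o(|\vt|^2),\qquad\bar g_\vt-\vt^TS=o_\P(|\vt|).\]
The function $\psi_\vt=\bar g_\vt-\vt^TS$ vanishes at $0$ and has the square integrable Lipschitz constant $4\E[M\mid W]+\delta M+|S|$. This gives the first part of \eqref{eq:osc}. Using finite nets, it also gives $\sup_{B_\eps}|\psi_\vt|=o_\P(\eps)$, and domination yields the second part. By Step~1,
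\begin{equation}
\label{eq:main}
\sum_{i\le n}\bar g_\vt(W_i)-\vt^T\sum_{i\le n}S_i+\frac n2\vt^T\Sigma\vt\quad\text{is negligible.}
\end{equation}

\emph{Step 3: $\sum_{i\le n}\xi_\vt(W_i)$ is negligible.} In case (a), for all $v>0$,
\[\P(\omega>v\mid X)=\E[\rho\ind{0<\rho<1/v}\mid X]\le Kv^{-\alpha}.\]
Since $0<\alpha<2$, it follows that for every $z\ge0$
\[\E[\log^2(1+2\omega z)\mid X]\le K(2z)^\alpha\int_0^\infty\frac{2\log(1+v)}{(1+v)v^\alpha}\,dv\lesssim z^\alpha.\]
Moreover, $\osc_A\xi_\vt\le\log(1+2\omega\osc_Am_\vt(X))$. For a ball $A\subseteq B_{2\eps}$ of radius $\eta\eps$, Lemma~\ref{lem:mass} therefore gives
\[\|\osc_A\xi_\vt\|_2\lesssim\Big(\int_A\E m_\vt(X)\,d\vt\Big)^{1/(q+2)}\le o(\eps)\,\eta^{q/(q+2)}.\]
As $\xi_0=0$, the choice $A=B_\eps$ also bounds the envelope, so \eqref{eq:osc} holds. In addition, $0\le\E\xi_\vt\le2\E m_\vt(X)=o(|\vt|^2)$. Step~1 now settles case (a).

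In cases (b) and (c), we show that
\begin{equation}
\label{eq:unif}
\E\sup_{0<|\vt|\le\eps}m_\vt(X)/|\vt|^2\to0\quad\text{as }\eps\to0.
\end{equation}
This suffices, because $0\le\xi_\vt\le2\omega m_\vt(X)$ and $\E[\omega\mid X]\le1$. In case (b), \eqref{eq:unif} follows from Lemma~\ref{lem:mass}(i). In case (c), write $\min(e^z,2)=1+z+z^2/2+z^2\zeta(z)$, where $\zeta$ is bounded and tends to zero at zero. Taylor's formula, (N2) and dominated convergence give
\[\min(L_\vt,2)=1+P_\vt+|\vt|^2e_\vt,\qquad\E\sup\nolimits_{B_\eps}|e_\vt|\to0,\]
where $P_\vt$ is a polynomial in $\vt$ of degree at most two with integrable coefficients. As $\E[L_\vt\mid X]=1$, we get $m_\vt(X)=-\E[P_\vt\mid X]-|\vt|^2\E[e_\vt\mid X]$. By Lemma~\ref{lem:mass}(i), the polynomial $\E[P_\vt\mid X]$ is $o(|\vt|^2)$ in $L^1$. So it vanishes identically wp1, and \eqref{eq:unif} follows.

\emph{Step 4: conclusion.} Let $\Delta_n=n^{-1/2}\sum_{i\le n}S_i$, $Q_n(h)=h^T\Delta_n-h^T\Sigma h/2$ and $\hat h_n=\sqrt n\vtn$. By \eqref{eq:upper}, \eqref{eq:main} and Step~3,
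\[\ell_n(\vtn)\le Q_n(\hat h_n)+o_\P(1)(1+|\hat h_n|^2).\]
For fixed $h$ and $\vt=h/\sqrt n$, Lemma~\ref{lem:mass}(i) shows that $e^{g_\vt}-\E[L_\vt^*\mid W]$ and $(\tg_\vt-\log2)^+$ are $o(1/n)$ in $L^1$. Since $\E[L_\vt^*\mid W]\ge1/2$, we conclude that
\[\ell_n(h/\sqrt n)=\sum_{i\le n}\bar g_{h/\sqrt n}(W_i)+o_\P(1)=Q_n(h)+o_\P(1),\]
where we use \eqref{eq:main} and assume, as we may, that $\sqrt n\eps_n\to\infty$. Now $\ell_n(\vtn)\ge\ell_n(h/\sqrt n)$. The choice $h=0$ gives $\hat h_n=O_\P(1)$. With $h_n=\Sigma^{-1}\Delta_n$, completing the square gives
\[(\hat h_n-h_n)^T\Sigma(\hat h_n-h_n)\le\min_{h\in\mathcal H}(h-h_n)^T\Sigma(h-h_n)+o_\P(1)\]
for every finite $\mathcal H\subset\R^q$. As $h_n$ is tight, fine nets of large balls show that $\hat h_n-h_n=o_\P(1)$. The central limit theorem for $\Delta_n$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
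\emph{Scales.} Let $p(u)=\P(\delta=0,\rho\le u)=\E[\rho\ind{\rho\le u}]\le u$. If $p(u)=O(u^\alpha)$, then $\P(u/2<\rho\le u)=O(u^{\alpha-1})$, and summing over dyadic intervals would give \eqref{eq:Q}. Hence $\limsup_{u\to0}p(u)/u^\alpha=\infty$. For $u_k>0$ with $p(u_k)>0$, put
\[n_k=\lceil k/p(u_k)\rceil,\qquad\eps_k=k/\sqrt{n_k},\qquad d_k=e^{k^3}u_k.\]
Then $p(u_k)/2\le\eps_k^2\le ku_k$ and $d_k^{q+1}/\eps_k^{q+2}\le e^{(q+1)k^3}(2u_k^\alpha/p(u_k))^{(q+2)/2}$. So the $u_k$ can be chosen recursively such that $\eps_1<1/(8q)$ and
\begin{equation}
\label{eq:scales}
d_k^{q+1}\le\eps_k^{q+2}/k,\qquad d_k^5\le u_k,\qquad\eps_{k+1}\le\min\{\eps_k/5,\,1/(kn_k)\}.
\end{equation}
In particular, $d_k\le\eps_k$.

\emph{The family.} Let $\Theta=\{|\vt|\le1/(2q)\}$, $\vt_0=0$ and $\phi(t)=(t^j-1/(j+1))_{j=1}^q$, so that $|\vt^T\phi|\le1/2$. As $H$ has no atoms, there is a map $\mu$ such that $\mu(X)$ is uniform on $\{z\in\R^q:2\le|z|\le3\}$. On the disjoint shells $\eps_k\le|\vt|\le4\eps_k$, define
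\begin{equation*}
b_\vt(x)=d_k\,\Lambda\Big(\frac{|\vt-\eps_k\mu(x)|}{d_k}\Big)^4,\qquad
L_\vt=(1-b_\vt(x))(1+\vt^T\phi(t))+b_\vt(x)\,d_k^{-5}\ind{1-d_k^5<t<1}.
\end{equation*}
Elsewhere, let $b_\vt=0$ and $L_\vt=1+\vt^T\phi(t)$. The function $b_\vt$ vanishes on the boundaries of the shells and is $4$-Lipschitz. The $L_\vt$ are positive, continuous in $\vt$ and correctly normalized. In the $k$-th shell, \eqref{eq:scales} gives
\begin{equation}
\label{eq:b}
\E b_\vt(X)\le d_k(d_k/\eps_k)^q\le\eps_k^2/k.
\end{equation}
Hence $\E[(L_\vt^{1/2}-(1+\vt^T\phi(T))^{1/2})^2]\le2\E b_\vt(X)=o(|\vt|^2)$, and (N1) holds with $\tilde S=\phi(T)$.

The gradient of $\log L_\vt$ is bounded, except in the $k$-th shell when $1-d_k^5<t<1$. There, with $\Lambda$ the value of the tent, its norm is a.e.\ at most a constant plus
\[\frac{4\Lambda^3d_k^{-5}}{1/4+\Lambda^4d_k^{-4}}=4d_k^{-2}\,\frac{(\Lambda/d_k)^3}{1/4+(\Lambda/d_k)^4}\lesssim d_k^{-2}.\]
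So (N2) holds on all of $\Theta$, with $\E M^2\lesssim1+\sum_kd_k^5d_k^{-4}<\infty$. A nonconstant polynomial takes each value finitely often, and $\P(\delta=1)>0$. Therefore (A2) holds, and $\E[\delta\phi(T)\phi(T)^T]$ is positive definite, as are the larger matrices $\Sigma$ and $\E[\tilde S\tilde S^T]$. Corollary~\ref{cor:KW} with $m=1$ shows that both MLEs are strongly consistent. By \citet[Theorem~5.39]{vdV}, $\vtu$ is asymptotically normal.

\emph{The censored MLE.} Let $n=n_k$, and note that $n\eps_k^2=k^2$. For $|\vt|\le\eps_k$, only the shells with index above $k$ matter. With probability at least $1-1/k$, no $T_i$ with $i\le n$ exceeds $1-\eps_{k+1}$. In that case \eqref{eq:cond} gives $e^{g_\vt(W_i)}\le1+\vt^TS_i+\eps_{k+1}\omega_i$, so
\begin{equation}
\label{eq:inner}
\sup_{|\vt|\le\eps_k}\ell_n(\vt)\le\eps_k\Big|\sum_{i\le n}S_i\Big|+\eps_{k+1}\sum_{i\le n}\omega_i=O_\P(k).
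\end{equation}
With probability at least $1-e^{-k}$, there is a first index $j\le n$ with $\delta_j=0$ and $\rho_j\le u_k$. Put $\vt=\eps_k\mu(X_j)$. Then $b_\vt(X_j)=d_k$, and by \eqref{eq:cond} and \eqref{eq:scales}
\[e^{g_\vt(W_j)}\ge\frac{d_k}{\max(d_k^5,\rho_j)}\ge e^{k^3}.\]
For $i\ne j$, we have $e^{g_\vt(W_i)}\ge(1-b_\vt(X_i))(1+\vt^TS_i)$, and thus
\[g_\vt(W_i)\ge-2b_\vt(X_i)+\vt^TS_i-(\vt^TS_i)^2.\]
The index $j$ is a function of the pairs $(T_i,\rho_i)$, which are independent of the covariates. So \eqref{eq:b} shows that $\sum_{i\ne j}b_\vt(X_i)=O_\P(k)$. As $|\vt|\le3\eps_k$ and the $S_i$ are bounded and centered, the other two terms sum to $O_\P(k^2)$. Altogether, $\ell_n(\vt)\ge k^3-O_\P(k^2)$. Comparison with \eqref{eq:inner} gives $\P(\sqrt{n_k}|\hat\vt_{n_k}|>k)\to1$.
\end{proof}

\section{Proofs of lemmas and corollaries}

We say that a statement about $n$ holds \emph{$r$-eventually} if the last $n$ for which it fails has a finite $r$-th moment, or is finite wp1 when $r=0$. Finitely many such statements hold $r$-eventually together. We use the following result of \citet{BK}, which for $r=0$ is the strong law: if $\zeta_i$ are i.i.d.\ with $\E|\zeta_1|^{1+r}<\infty$ and $b>\E\zeta_1$, then $\sum_{i\le n}\zeta_i\le bn$ holds $r$-eventually.

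\begin{proof}[Proof of Lemma~\ref{lem:comp}]
(i) The argument adapts the duality for ladder epochs of a random walk \citep[Chapter~XII]{Feller}. By consistency of order $r$ and (A3), there is an integer $a\ge1$ such that $r$-eventually
\begin{equation}
\label{eq:lin}
\sup_{\vt\in\Theta}\tilde\ell_n(\vt)\le\sum_{i\le n}\sup_{|\vt-\vt_0|<\eps_0}\tg_\vt(V_i)\le a(n-1).
\end{equation}
For $0\le j<n$, define
\[E_{j,n}=\Big\{\tg_\vt(V_n)>\sum_{j<i<n}\big(a+\tg_\vt^-(V_i)\big)\text{ for some }\vt\Big\},\qquad R_j=\sum_{n>j}I_{E_{j,n}}.\]
On $E_{0,n}$, \eqref{eq:lin} fails. So the last $n$ for which $E_{0,n}$ occurs, say $N$, is finite wp1 and has a finite $r$-th moment. Further, $E_{0,n}\subseteq E_{j,n}$, and $R_j$ is distributed as $R_0$ and independent of $V_1,\dots,V_j$.

Choose $m$ with $\P(R_0\ge m)\le1/2$. Conditioning on the time of the $(km)$-th occurrence among the $E_{0,n}$ gives $\P(R_0\ge(k+1)m)\le\P(R_0\ge km)/2$. Hence $\sum_n\P(E_{0,n})=\E R_0<\infty$. Conditioning instead on the first occurrence at or after time $l$ gives
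\[\sum_{n\ge l}\P(E_{0,n})\le(1+\E R_0)\,\P(N\ge l).\]
For $r>0$, multiply by $l^{r-1}$ and sum over $l$. In all cases we obtain $\sum_nn^r\P(E_{0,n})<\infty$. Finally, \eqref{eq:sigma} and exchangeability give $\P(\tilde\sigma>an)\le\P(E_{0,n+1})$, and so $\E\tilde\sigma^{1+r}<\infty$.

(ii) The closure of $\{|\vt-\vt_0|\ge\eps\}$ in $\bar\Theta$ is compact and does not contain $\vt_0$, and $\ell_n(\vt_0)=0$. So it suffices to find, for each $\vt^*\in\bar\Theta\setminus\{\vt_0\}$, a neighborhood $O$ such that $\sup_{O\cap\Theta}\ell_n<0$ holds $r$-eventually.

Define $g_{\vt^*}$ from $f(\cdot\mid\vt^*,x)$ and $\bar F(c\mid\vt^*,x)=1-\int_{[0,c]}f(y\mid\vt^*,x)\nu(dy)$. By Fatou's lemma, $f(\cdot\mid\vt^*,x)$ has mass at most one, and $\limsup_{\vt\to\vt^*}g_\vt\le g_{\vt^*}$ wp1. Conditioning on $(X,C)$ shows that $\E e^{g_{\vt^*}}\le1$. By (A2), $\P(g_{\vt^*}\ne0)>0$, and hence $\E g_{\vt^*}<0$. Choose $c>0$ so large that $h=\max(g_{\vt^*},-c)+1/c$ has negative mean, say $-3\eta$. All moments of $h$ are finite. Choose an integer $d\ge2$ with $2(1+c)/d<\eta$. The set
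\[B=\Big\{w:\sup_{\vt\in O\cap\Theta}g_\vt(w)>h(w)\Big\}\]
decreases to a null set as $O$ shrinks to $\vt^*$. Fix $O$ with $\E[hI_{B^c}(W)]<-2\eta$ and $\E[\sigma I_B(W_0)]<1/(2d)$.

Let $D_0$ and $D_1$ be the sets of indices congruent to $0$ and $1$ modulo $d$, and let $D=D_0\cup D_1$. Go through the indices $i\notin D_0$ in increasing order. Whenever $W_i\in B$, assign to $i$ the shortest run of the next unused observations from $D_0$ that compensates $W_i$. In the same way, assign runs from $D_1$ to the indices $i\in D_0$ with $W_i\in B$. In each of the two procedures, the run lengths, taken as zero when $W_i\notin B$, are i.i.d.\ copies of $\sigma I_B(W_0)$ by the strong Markov property. So $r$-eventually the first $n$ lengths sum to at most $\lfloor n/d\rfloor$. Then all runs assigned to indices $i\le n$ are disjoint subsets of $D\cap[1,n]$, and for every $\vt$
\[\sum_{i\le n,\,W_i\in B}g_\vt^+(W_i)\le\sum_{i\le n,\,i\in D}\big(1+g_\vt^-(W_i)\big).\]
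Insert this in $\ell_n(\vt)=\sum g_\vt^+(W_i)-\sum g_\vt^-(W_i)$. The negative parts with $i\in D$ cancel, and we discard the remaining ones with $W_i\in B$. For $\vt\in O\cap\Theta$ and $W_i\notin B$, we have $g_\vt(W_i)\le h(W_i)$ and $g_\vt^+(W_i)\le h(W_i)+c$. Hence
\[\sup_{\vt\in O\cap\Theta}\ell_n(\vt)\le\sum_{i\le n}h(W_i)I_{B^c}(W_i)+(1+c)\,|D\cap[1,n]|.\]
The right-hand side is $r$-eventually at most $-2\eta n+\eta n<0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:KW}]
We verify that $\E\sigma^{1+s}<\infty$. The event $\delta_0=0$ is handled as in the proof of Theorem~\ref{thm:consis}(i). By (A2), $\P(\delta=1)>0$. Let $\tau$ be the index of the $(m-1)$-th uncensored observation among $W_1,W_2,\dots$, with $\tau=0$ if $m=1$. All moments of $\tau$ are finite. On $\delta_0=1$, let $\zeta\ge0$ be $\sup_\vt\tilde\ell_m(\vt)$, evaluated at $V_0$ and these $m-1$ observations. Then $g_\vt(W_0)\le\zeta+\sum_{1\le i\le\tau}g_\vt^-(W_i)$ for all $\vt$, so $\sigma\le1+\tau+\zeta$. Given $\delta_0=1$, the $m$ points are i.i.d.\ with the bounded density $\pi/\P(\delta=1)$ relative to the law of $V$. Hence $\E[\delta_0\zeta^{1+s}]<\infty$.
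\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mass}]
(i) We have
\[(L_\vt-2)^+\le|L_\vt-L_\vt^*|\lesssim(L_\vt^{1/2}-1)^2\ind{L_\vt\notin[1/2,2]}.\]
By (N1), along any sequence $\vt\to\vt_0$, the variables $(L_\vt^{1/2}-1)^2/|\vt-\vt_0|^2$ are uniformly integrable and $L_\vt\to1$ in probability. The assertion follows.

(ii) Since $m_\vt(X)=1-\E[\min(L_\vt,2)\mid X]$, the function $m_\vt(X)\ge0$ is Lipschitz in $\vt$ with the square integrable constant $\bar M=1+2\E[M\mid X]$. Let $A$ have radius $a$ and put $v=\osc_Am_\vt(X)\le2a\bar M$. The maximum of $m_\vt(X)$ over $A$ is at least $v$. A maximizer lies in some ball of radius $v/(4\bar M)$ contained in $A$, and $m_\vt(X)\ge v/2$ on that ball. Hence $v^{q+1}\lesssim\bar M^q\int_Am_\vt(X)\,d\vt$. Raising this to the power $2/(q+2)$ and applying H\"older's inequality gives
\[\E v^\alpha\lesssim(\E\bar M^2)^{q/(q+2)}\Big(\int_A\E m_\vt(X)\,d\vt\Big)^{2/(q+2)}.\qedhere\]
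\end{proof}

\end{document}
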